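\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,xspace}

\newcommand{\sipp}{\textsc{sipp}\xspace}
\newcommand{\dipp}{\textsc{dipp}\xspace}
\newcommand{\subp}{\textsc{sp}\xspace}
\newcommand{\iht}{\textsc{iht}\xspace}
\newcommand{\supp}{\texttt{supp}}
\newcommand{\ls}{\texttt{ls}}
\newcommand{\mbA}{\mathbf{A}}
\newcommand{\mbI}{\mathbf{I}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbe}{\mathbf{e}}
\newcommand{\mbg}{\mathbf{g}}
\newcommand{\mbr}{\mathbf{r}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\mbw}{\mathbf{w}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Th}{\hat{\mathcal{T}}}
\newcommand{\Tsi}{\mathcal{T}_{\mathrm{si}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ih}{\hat{\mathcal{I}}}
\newcommand{\Jh}{\hat{\mathcal{J}}}
\newcommand{\p}{\mathsf{p}}
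\newcommand{\cmp}{\mathsf{c}}
\newcommand{\aco}{a_{\texttt{co}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Analysis of Distributed Parallel Pursuit \\ by Comparison of Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed parallel pursuit (\dipp), a greedy algorithm of Sundman, Chatterjee and Skoglund in which sensors reconstruct sparse signals while exchanging support-set estimates. Their main theorem bounds the reconstruction error by a multiple of the measurement noise, under conditions on the restricted isometry constant and on the quality of fusion. We give a short, self-contained proof of this theorem. By Pythagoras' theorem, a pruned least-squares solution has nearly the smallest residual among the sparse vectors supported in its candidate set. It is therefore enough to exhibit one good vector in that set. The side information supplies one such vector, and a hard thresholding step supplies another. Using them in the last two iterations of the local pursuit gives the theorem under the original hypotheses and with smaller constants. The proof also shows that two local iterations per exchange suffice.
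\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing is concerned with recovering a sparse vector from few noisy linear measurements. Parallel greedy pursuits, such as subspace pursuit (\subp)~\cite{DM} and CoSaMP~\cite{NT}, do this by repeatedly enlarging a support-set estimate, solving a least-squares problem on it, and pruning the solution. Their guarantees are usually stated through the restricted isometry property (RIP)~\cite{CT}.

In distributed compressed sensing, the nodes of a network observe signals whose support-sets overlap. For this problem Sundman, Chatterjee and Skoglund~\cite{SCS} designed \emph{distributed parallel pursuit} (\dipp). Each node fuses its neighbors' estimates into a set of indices and passes it, as side information, to a local extension of \subp called \sipp. Their main theorem~\cite[Proposition~7]{SCS} says that the error at a node is at most an explicit multiple of the noise after logarithmically many exchanges.

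The proof in~\cite{SCS}, which is the only proof of this theorem that we know, follows the method of~\cite{DM,GE}. It tracks the signal energy missed by each intermediate support-set. Each stage requires splitting index sets and estimating pseudo-inverses and cross terms, and this fills three appendices. The resulting recurrence is then solved twice, once for the inner loop and once for the outer loop. Song, Xia and Liu~\cite{SXL} gave a sharper stage-by-stage analysis of \subp, and their lemmas were later applied to another distributed pursuit in~\cite{ZMRC}. That analysis also estimates the missed energy separately for identification, least squares and pruning.

We do not estimate the energy missed by any intermediate support-set of \sipp. Our contributions are:
\begin{itemize}
\item A comparison of the \sipp iterate with an \emph{arbitrary} sparse vector supported in either of its candidate sets. It rests on one inequality for residuals, which involves neither the signal nor the noise and covers both pruning steps.
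\item A proof of the theorem that looks only at the last two iterations of each call to \sipp, so the inner recurrence is never solved. As a result, the number of inner iterations need not depend on the unknown signal-to-noise ratio, as it does in~\cite{SCS}.
\end{itemize}

The tools have precedents. Following the residual through a two-stage thresholding algorithm is the approach of Jain, Tewari and Dhillon~\cite{JTD} and of Jain, Tewari and Kar~\cite{JTK}, and our Lemma~\ref{lem:prune} is an elementary inequality of that kind. The estimate in Lemma~\ref{lem:iht} is the standard one for iterative hard thresholding (\iht), due to Blumensath and Davies~\cite{BD} and Foucart~\cite{F}. That an \iht step from a least-squares iterate stays inside the enlarged support-set can be read from~\cite[Section~3]{JTD}. What we add is the way these tools are combined to analyze \dipp. No result of the cited papers is used without proof.

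Section~\ref{sec:setup} fixes the measurement model and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} contains the whole proof; the theorem of~\cite{SCS} is part~(ii) of Proposition~\ref{prop:dipp}.

\subsection{Notations and Preliminaries}

We mostly keep the notation of~\cite{SCS}. Norms are Euclidean for vectors and spectral for matrices. For $\cS\subseteq\{1,\dots,N\}$, the vector $\mbv_{\cS}$ agrees with $\mbv$ on $\cS$ and is zero on the complement $\cS^{\cmp}$, and $\mbA_{\cS}$ consists of the columns of $\mbA$ indexed by $\cS$. A vector is $T$-sparse if it has at most $T$ non-zero entries. We write $\supp(\mbv,T)$ for the indices of $T$ entries of $\mbv$ of largest magnitude, with ties broken arbitrarily. Keeping these entries gives a nearest $T$-sparse vector to $\mbv$.

\begin{definition}[RIP~\cite{CT}]
The matrix $\mbA$ has the RIP of order $3T$ with constant $\delta=\delta_{3T}\in(0,1)$ if every $3T$-sparse $\mbv$ satisfies
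\begin{equation}\label{eq:rip}
(1-\delta)\|\mbv\|^2\le\|\mbA\mbv\|^2\le(1+\delta)\|\mbv\|^2 .
\end{equation}
\end{definition}

For $|\cV|\le 3T$, this places the eigenvalues of $\mbA_{\cV}^*\mbA_{\cV}$ in $[1-\delta,1+\delta]$, so
\begin{equation}\label{eq:spec}
\|\mbI-\mbA_{\cV}^*\mbA_{\cV}\|\le\delta,\qquad \|\mbA_{\cV}^*\|\le\sqrt{1+\delta}.
\end{equation}
Given $\mby$ and a set $\cU$ with $|\cU|\le 2T$, let $\mbz=\ls(\cU)$ minimize $\|\mby-\mbA\mbz\|$ among vectors supported in $\cU$. Its residual is orthogonal to the columns of $\mbA_{\cU}$. Hence, for every $\mbw$ supported in $\cU$,
\begin{equation}\label{eq:pyth}
\|\mby-\mbA\mbw\|^2=\|\mby-\mbA\mbz\|^2+\|\mbA(\mbz-\mbw)\|^2 .
\end{equation}

\section{Distributed Compressed Sensing Setup}\label{sec:setup}

Node $\p$ of a network observes $\mby_{\p}=\mbA_{\p}\mbx_{\p}+\mbe_{\p}$, where $\mbA_{\p}\in\mathbb{R}^{M\times N}$, the signal $\mbx_{\p}$ is $T$-sparse, and $\mbe_{\p}$ is an arbitrary noise vector. In the model of~\cite{SCS}, the support-sets of all signals have a part in common. That model and the network topology enter the theorem only through the fusion parameter of Section~\ref{sec:fusion}. We therefore fix one node and write
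\[
\mby=\mbA\mbx+\mbe
\]
for its data and $\T$ for the support-set of $\mbx$. Throughout, $\mbA$ satisfies~\eqref{eq:rip}.

\section{Distributed Parallel Pursuit: Algorithm}\label{sec:alg}

The algorithms in this section are those of~\cite{SCS}.

\subsection{SIPP: Parallel Pursuit with Side Information}

Algorithm~\ref{alg:sipp} receives a set $\Tsi$ of at most $T$ indices. Each iteration prunes two least-squares solutions, on the candidate sets $\tilde{\cU}_l$ and $\check{\cU}_l$. Both sets have at most $2T$ elements.

\begin{algorithm}
\caption{\sipp~\cite{SCS}}\label{alg:sipp}
\textit{Input:} $\mby$, $\mbA$, $T$, $\Tsi$\\
\textit{Initialization:} $\Th_0\leftarrow\emptyset$, $\hat{\mbx}_0\leftarrow\mathbf{0}$, $\mbr_0\leftarrow\mby$\\
\textit{Iteration} $l=1,2,\dots$:
\begin{algorithmic}[1]
\STATE $\grave{\T}_l\leftarrow\supp(\mbA^*\mbr_{l-1},T)$
\STATE $\tilde{\cU}_l\leftarrow\grave{\T}_l\cup\Th_{l-1}$;\quad $\acute{\T}_l\leftarrow\supp(\ls(\tilde{\cU}_l),T)$\label{st:first}
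\STATE $\check{\cU}_l\leftarrow\acute{\T}_l\cup\Tsi$;\quad $\Th_l\leftarrow\supp(\ls(\check{\cU}_l),T)$\label{st:second}
\STATE $\hat{\mbx}_l\leftarrow\ls(\Th_l)$;\quad $\mbr_l\leftarrow\mby-\mbA\hat{\mbx}_l$
\end{algorithmic}
\textit{Output:} $\hat{\mbx}_l$ and $\Th_l$ of the last iteration
\end{algorithm}

\subsection{Fusion}

Let $(\hat{\mbx},\Th)$ be the node's current estimate. A vote among the node and its incoming neighbors yields a set $\Jh$ of at most $T$ indices, each of which occurs in two or more of their support-set estimates. Let $\Ih$ consist of the $T-|\Jh|$ indices of $\Th\setminus\Jh$ at which $\hat{\mbx}$ is largest in magnitude. Fusion returns the disjoint union $\Tsi=\Ih\cup\Jh$.

\subsection{DIPP: Distributed Parallel Pursuit}

In round $0$ the node calls \sipp with $\Tsi=\emptyset$. In round $k\ge1$ it fuses the estimates of round $k-1$ into a set $\T_{\p,\mathrm{si},k}$ and calls \sipp afresh with this side information. The output of round $k$ is denoted by $(\hat{\mbx}_{\p,k},\Th_{\p,k})$. We keep the index $\p$ here to distinguish these outputs from the inner iterates.

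\section{Distributed Parallel Pursuit: Analysis}\label{sec:analysis}

We treat \sipp, fusion and \dipp in turn. Put $\kappa=(1+\delta)/(1-\delta)$ and
\[
a=\frac{\delta(1+\delta)^2}{(1-\delta)^4},\quad
b=\frac{1+\delta}{2(1-\delta)},\quad
c=\frac{4(1+\delta^2)}{(1-\delta)^3}.
\]
These are the constants $a_{\textsc{sipp}}$, $b_{\textsc{sipp}}$, $c_{\textsc{sipp}}$ of~\cite{SCS}.\footnote{The numerator of $c_{\textsc{sipp}}$ is $4(1+\delta^2)$ in Proposition~3 of~\cite{SCS} and $4(1+\delta)$ in its Proposition~6. We use the smaller value, which covers both readings.} Note that
\begin{equation}\label{eq:a}
\delta\kappa^{3/2}\le\delta\kappa^3=(1-\delta^2)\,a\le a .
\end{equation}

\subsection{Analysis of \sipp}

The first lemma says that pruning finds a $T$-sparse fit on the candidate set that is optimal up to a factor $\sqrt{\kappa}$.

\begin{lemma}\label{lem:prune}
Let $|\cU|\le2T$, $\mbz=\ls(\cU)$ and $\cS=\supp(\mbz,T)$. Every $T$-sparse $\mbw$ supported in $\cU$ satisfies
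\[
\|\mby-\mbA\,\ls(\cS)\|\le\sqrt{\kappa}\,\|\mby-\mbA\mbw\| .
\]
\end{lemma}
\begin{IEEEproof}
We have $\|\mbz-\mbz_{\cS}\|\le\|\mbz-\mbw\|$, and both differences are supported in $\cU$. So~\eqref{eq:rip} gives
\[
\|\mbA(\mbz-\mbz_{\cS})\|^2\le\kappa\|\mbA(\mbz-\mbw)\|^2 .
\]
Add $\|\mby-\mbA\mbz\|^2$ to both sides. By~\eqref{eq:pyth} and $\kappa\ge1$, we get $\|\mby-\mbA\mbz_{\cS}\|^2\le\kappa\|\mby-\mbA\mbw\|^2$. Replacing $\mbz_{\cS}$ by $\ls(\cS)$ can only decrease the left side.
\end{IEEEproof}

\begin{lemma}\label{lem:compare}
Let $l\ge1$. If $\mbw$ is $T$-sparse and supported in $\tilde{\cU}_l$ or in $\check{\cU}_l$, then
\[
\|\mbx-\hat{\mbx}_l\|\le\kappa^{3/2}\|\mbx-\mbw\|+\frac{2}{(1-\delta)^{3/2}}\|\mbe\| .
\]
\end{lemma}
\begin{IEEEproof}
If $\mbw$ is supported in $\tilde{\cU}_l$, Lemma~\ref{lem:prune} applied to steps~\ref{st:second} and~\ref{st:first} gives
\[
\|\mbr_l\|\le\sqrt{\kappa}\,\|\mby-\mbA\,\ls(\acute{\T}_l)\|\le\kappa\|\mby-\mbA\mbw\| .
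\]
If $\mbw$ is supported in $\check{\cU}_l$, step~\ref{st:second} alone gives $\|\mbr_l\|\le\kappa\|\mby-\mbA\mbw\|$. Since $\mbA(\mbx-\hat{\mbx}_l)=\mbr_l-\mbe$, in both cases
\begin{align*}
\sqrt{1-\delta}\,\|\mbx-\hat{\mbx}_l\|&\le\|\mbr_l\|+\|\mbe\|\\
&\le\kappa\sqrt{1+\delta}\,\|\mbx-\mbw\|+(\kappa+1)\|\mbe\| .
\end{align*}
Finally, $\kappa+1=2/(1-\delta)$.
\end{IEEEproof}

It remains to choose $\mbw$. In $\check{\cU}_l$ we will take $\mbx_{\Tsi}$. In $\tilde{\cU}_l$ we take an \iht step~\cite{BD,F}, which the algorithm itself never computes.

\begin{lemma}\label{lem:iht}
For $l\ge1$, some $T$-sparse $\mbw$ supported in $\tilde{\cU}_l$ satisfies
\[
\|\mbx-\mbw\|\le2\delta\|\mbx-\hat{\mbx}_{l-1}\|+2\sqrt{1+\delta}\,\|\mbe\| .
\]
\end{lemma}
\begin{IEEEproof}
Put $\cV=\T\cup\tilde{\cU}_l$, $\mbg=\mbA^*\mbr_{l-1}$ and $\mbv=\hat{\mbx}_{l-1}+\mbg_{\cV}$. The vector $\mbg$ vanishes on $\Th_{l-1}$ and $\hat{\mbx}_{l-1}$ vanishes off it. Therefore
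\[
|v_i|\ge|g_i|\ge|g_j|\ge|v_j|\qquad\text{for } i\in\grave{\T}_l,\ j\notin\tilde{\cU}_l .
\]
As $|\grave{\T}_l|=T$, a nearest $T$-sparse vector $\mbw$ to $\mbv$ can be chosen with support in $\tilde{\cU}_l$. Then $\|\mbv-\mbw\|\le\|\mbv-\mbx\|$, so $\|\mbx-\mbw\|\le2\|\mbx-\mbv\|$. The vectors $\mbx$, $\hat{\mbx}_{l-1}$ and $\mbv$ are supported in $\cV$, and on these coordinates
\[
\mbx-\mbv=(\mbI-\mbA_{\cV}^*\mbA_{\cV})(\mbx-\hat{\mbx}_{l-1})-\mbA_{\cV}^*\mbe .
\]
Since $|\cV|\le3T$, the claim follows from~\eqref{eq:spec}.
\end{IEEEproof}

\begin{proposition}[Performance bound of \sipp]\label{prop:sipp}
For every $l\ge1$,
\begin{equation}\label{eq:step}
\|\mbx-\hat{\mbx}_l\|\le2\delta\kappa^{3/2}\|\mbx-\hat{\mbx}_{l-1}\|+c\|\mbe\| ,
\end{equation}
and for every $l\ge2$,
\begin{equation}\label{eq:two}
\|\mbx-\hat{\mbx}_l\|\le2a\|\mbx_{\Tsi^{\cmp}}\|+(1+a)\,c\|\mbe\| .
\end{equation}
\end{proposition}
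\begin{IEEEproof}
Insert the vector of Lemma~\ref{lem:iht} into Lemma~\ref{lem:compare}. This gives~\eqref{eq:step}, because the coefficient of $\|\mbe\|$ is
\[
\frac{2(1+\delta)^2+2}{(1-\delta)^{3/2}}
=\frac{4(1+\delta+\delta^2/2)}{(1-\delta)^{3/2}}
\le\frac{4}{(1-\delta)^{5/2}}\le c .
\]
For $l\ge2$, Lemma~\ref{lem:compare} at iteration $l-1$ with $\mbw=\mbx_{\Tsi}$ gives
\[
\|\mbx-\hat{\mbx}_{l-1}\|\le\kappa^{3/2}\|\mbx_{\Tsi^{\cmp}}\|+\frac{c}{2}\|\mbe\| .
\]
Substituting this into~\eqref{eq:step} and using~\eqref{eq:a} gives~\eqref{eq:two}.
\end{IEEEproof}

\subsection{Analysis of Fusion}\label{sec:fusion}

The theorem of~\cite{SCS} is conditional on the following hypothesis, which is Assumption~3 there.

\begin{assumption}\label{as:fusion}
In every fusion step, $\|\mbx_{\Jh}\|\ge\|\mbx_{\Th\setminus\Ih}\|$.
\end{assumption}

Squaring and adding $\|\mbx_{\Ih}\|^2$ turns this into $\|\mbx_{\Tsi}\|\ge\|\mbx_{\Th}\|$. So there is a constant $\aco\in[0,1]$ with
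\begin{equation}\label{eq:fusion}
\|\mbx_{\T_{\p,\mathrm{si},k}^{\cmp}}\|\le\aco\|\mbx_{\Th_{\p,k-1}^{\cmp}}\|\qquad\text{for all } k\ge1 .
\end{equation}
As in~\cite{SCS}, the fusion parameter $\aco$ is any constant for which~\eqref{eq:fusion} holds. We use nothing else about fusion.

\subsection{Distributed Parallel Pursuit}

Part~(ii) below is the main theorem of~\cite{SCS}, with the inner iteration count $l^*$ used in its proof made explicit.

\begin{proposition}[Performance bound of \dipp]\label{prop:dipp}
Suppose that~\eqref{eq:fusion} holds, that $a<1$, and that $\rho\triangleq\aco b/(1-a)<1$.

(i) If each call to \sipp makes at least two iterations, then for all $k\ge1$,
\begin{equation}\label{eq:main}
\|\mbx_{\Th_{\p,k}^{\cmp}}\|\le\|\mbx-\hat{\mbx}_{\p,k}\|\le\rho^k\|\mbx\|+\frac{c\,\|\mbe\|}{1-a-\aco b}.
\end{equation}

(ii) Let $0<\|\mbe\|/\|\mbx\|<\rho$, and put
\[
k^*=\left\lceil\frac{\log(\|\mbe\|/\|\mbx\|)}{\log\rho}\right\rceil,\quad
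l^*=\left\lceil\frac{\log(\|\mbe\|/\|\mbx\|)}{\log a}\right\rceil .
\]
Suppose that each call to \sipp makes $l^*$ iterations, or that each makes at least two. Then for all $k\ge k^*$,
\begin{align}
\|\mbx_{\Th_{\p,k}^{\cmp}}\|&\le\left(1+\frac{1-a+c}{1-a-\aco b}\right)\|\mbe\|,\label{eq:orig1}\\
\|\mbx-\hat{\mbx}_{\p,k}\|&\le\left(2+\frac{1-a+c}{1-a-\aco b}\right)\frac{\|\mbe\|}{1-\delta}.\label{eq:orig2}
\end{align}
\end{proposition}
\begin{IEEEproof}
Write $m_k=\|\mbx_{\Th_{\p,k}^{\cmp}}\|$ and $E_k=\|\mbx-\hat{\mbx}_{\p,k}\|$. Then $m_0\le\|\mbx\|$. Also $m_k\le E_k$, since $\hat{\mbx}_{\p,k}$ vanishes off $\Th_{\p,k}$.

(i) By~\eqref{eq:two} and~\eqref{eq:fusion},
\begin{equation}\label{eq:rec}
m_k\le E_k\le2a\,\aco\,m_{k-1}+(1+a)\,c\|\mbe\| .
\end{equation}
Now $2a(1-a)\le\frac12\le b$ and $(1+a)(1-a)\le1$, so
\[
m_k\le E_k\le\rho\,m_{k-1}+\frac{c}{1-a}\|\mbe\| .
\]
Summing the geometric series gives~\eqref{eq:main}, because $(1-a)(1-\rho)=1-a-\aco b$.

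(ii) It suffices to bound $E_k$ by the right side of~\eqref{eq:orig1}, which is smaller than that of~\eqref{eq:orig2}. With at least two iterations per call this follows from~\eqref{eq:main}, since $\rho^k\|\mbx\|\le\|\mbe\|$. The only other case is $l^*=1$, in which $a\|\mbx\|\le\|\mbe\|$. Then~\eqref{eq:step} and~\eqref{eq:a} give $E_k\le2a\|\mbx\|+c\|\mbe\|\le(2+c)\|\mbe\|$, and the coefficient in~\eqref{eq:orig1} is at least $2+c$.
\end{IEEEproof}

\begin{example}
Take $\delta=0.17$ and $\aco=0.27$, as in~\cite[Example~3]{SCS}. The coefficients of $\|\mbe\|$ in~\eqref{eq:orig1} and~\eqref{eq:orig2} are about $25.1$ and $31.5$. After the same $k^*$ rounds, \eqref{eq:main} bounds both errors by $23.6\|\mbe\|$. At $\|\mbe\|/\|\mbx\|=10^{-3}$ it needs two inner iterations per round instead of $l^*=10$.
\end{example}

\begin{remark}
Part~(i) includes the noiseless case, where $l^*$ is not finite. It also applies when \sipp is stopped at the first increase of the residual norm, as proposed in~\cite{SCS}. Indeed $\|\mbr_1\|\le\|\mby\|=\|\mbr_0\|$, so this rule never stops after one iteration.
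\end{remark}

\begin{remark}
Inequality~\eqref{eq:rec} does not use $a<1$, which restricts $\delta$ to values below $0.231\ldots$\,. Thus, for any $\delta<1$ and at least two iterations per call, the single condition $2a\,\aco<1$ gives
\[
\|\mbx-\hat{\mbx}_{\p,k}\|\le(2a\,\aco)^k\|\mbx\|+\frac{(1+a)\,c}{1-2a\,\aco}\|\mbe\|
\]
for all $k\ge1$. This extends to every $\delta<1$ the observation in~\cite{SCS} that good fusion can make up for a poor measurement matrix.
\end{remark}

\section{Conclusions}

The performance bound of \dipp follows from one comparison of residuals and two choices of the vector to compare with. The true signal restricted to the side information controls the next-to-last iterate of \sipp, and a hard thresholding step controls the last. The bound remains conditional on the quality of fusion, exactly as in~\cite{SCS}. Under that condition it holds with smaller constants and with only two local iterations per exchange.

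\end{document}
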